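\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}\def\h{{\bf h}}
\def\p{{\bf p}}\def\q{{\bf q}}\def\bc{{\bf c}}\def\bu{{\bf u}}\def\bv{{\bf v}}
\def\mR{{\mathbb R}}\def\mE{{\mathbb E}}\def\mP{{\mathbb P}}\def\mB{{\mathbb B}}
\def\cE{{\mathcal E}}\def\xb{\bar{\x}}\def\db{\bar{\delta}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}\par\nopagebreak\smallskip\noindent\ignorespaces}

\begin{document}

\title{Local entropy of asymmetric binary perceptrons -- a short proof of the fully lifted formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We revisit Stojnic's fully lifted formula for the worst case \emph{local entropy} (LE) of the asymmetric binary perceptron (ABP) \cite[Theorem 2]{StoLE}. The formula is conditional on an assumption about an interpolating path, the so-called complete sfl LD RDT frame, and its derivation occupies that paper and two companions. We give a self-contained proof for every level of lifting, threshold, and constraint density. It consists of one Gaussian integration by parts identity and elementary estimates at the two ends of the path. Our result is conditional as well. We make the frame explicit, show by examples that stationarity alone cannot replace it, and compute the exact error of the formula when no frame is assumed.

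\vspace*{0.25in} \noindent {\bf Index Terms: Binary perceptrons; Local entropy; Gaussian interpolation; Sum rules}.

\section{Introduction}

The \emph{asymmetric binary perceptron} asks for a vertex of the $n$-dimensional cube that lies in $m\approx\alpha n$ random half-spaces. Its zero-threshold capacity, $\alpha_c\approx0.833$, was predicted in \cite{KM89} (for the rigorous side, see \cite{DS19,Huang24,Shm26}). Typical solutions are expected to be isolated at every density \cite{HK14}, and yet fast algorithms succeed over much of the satisfiable range. The explanation offered in \cite{Bald15,Bald16}, and supported by \cite{ALS22}, is that they find rare regions where solutions are dense. The \emph{local entropy} measures the densest such region. It is the exponential growth rate of the largest number of solutions at a given distance from a single vertex.

\section{ABP local entropy formula}

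In \cite{StoLE}, the LE is expressed as a stationary value of a function built from nested scalar Gaussian integrals. That theorem is our subject.

\subsection{Proving the LE formula -- related prior work}

The argument of \cite{StoLE} has three layers. First, \cite{StoA} differentiates a nested interpolation of a bilinear process, term by term and level by level. Second, \cite{StoB} does the same for the lifting parameters and deduces a strong random duality, which is a large deviation version of the one in \cite{StoRDT}. Third, \cite{StoLE} applies this duality to the ABP. The overlap constraint is handled by a multiplier $\nu$ and a Euclidean norm by a parameter $\gamma_{sq}$, and both optimizations are moved through the nested expectations. We know of no other proof.

Unconditional formulas for the ordinary free energy of Ising perceptrons have since appeared \cite{OAI26,CM26}. They do not include a maximization over a reference vertex, and we do not use them.

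Our tools have well known origins. Nested interpolation with an exact remainder is due to Guerra \cite{Gue03}. Interpolating inside the activation function is standard for perceptrons \cite{Tal11}. Paths that adapt to the system were introduced in \cite{BM19} and are used in related models in \cite{CCGM26,CCM26}. Identity (\ref{eq:der}) below is the analogue, with one additional level, of the computation behind the Hamilton--Jacobi equations of \cite{Mou21,CM26}. Removing a constraint by tilting is Cram\'er's method (for multipliers inside Parisi type functionals, see \cite{Pan18,BouM26}). The formula itself, the order of the nesting, and the use of a stationary path come from \cite{StoLE,StoA,StoB}.

\subsection{Proving the LE formula -- our contributions}

Three observations shorten the proof. \textbf{\emph{(i)}} The auxiliary vectors $\y$ and $\z$ of \cite{StoLE} can be absorbed into one Lipschitz function of $G\x$, and the sum over reference vertices is just another level of the nesting. A single identity then gives all derivatives on all levels. \textbf{\emph{(ii)}} This function lies between two separable penalties, so the square root trick is unnecessary. \textbf{\emph{(iii)}} An inexact overlap can be corrected by moving the \emph{reference} vertex, which leaves the energy unchanged. This justifies the multiplier $\nu$ by a variance bound.

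\subsubsection{What is assumed}

Theorem 2 of \cite{StoLE} assumes the frame and refers to \cite{StoB} for its meaning. We render it as two conditions: (F1) stationarity along the path, modeled on \cite[(16)--(17)]{StoRDT}, and (F2) overlap concentration. This is our formalization, not a quotation. To make the result independent of the wording, we first prove, for an arbitrary path, that the formula holds up to an explicit term $\cE$. Thus $\cE\to0$ is necessary and sufficient. It is the integrated form of the relation $d\psi_1/dt=0$ that a frame serves to provide (see \cite[Theorem 2]{StoRDT}). Like \cite{StoLE}, we do not prove that the ABP has a frame.

\section{Mathematical setup and two free energies}

Let $G\in\mR^{m\times n}$ have independent standard normal entries, with $m/n\to\alpha>0$. Set $\mB^n\triangleq\{\pm1/\sqrt n\}^n$, fix $\kappa\in\mR$ and $\db\in[0,1)$, and let $\delta_n$ be a possible overlap of two vertices with $|\delta_n-\db|\le1/n$. Negative overlaps reduce to this case through $\xb\to-\xb$. For $p\geq1$ and $U:\mR^m\to\mR$, put
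\begin{equation}\label{eq:F}
F(U)\triangleq\frac1{np}\,\mE\log\sum_{\xb\in\mB^n}\Big(\sum_{\x\in\mB^n,\ \xb^T\x=\delta_n}e^{U(G\x)}\Big)^p .
\end{equation}
Replacing the sum over $\xb$ by a maximum changes $F$ by at most $(\log2)/p$. With $N_\kappa(\bv)\triangleq\#\{i:\bv_i<\kappa\}$, the two choices of $U$ made in \cite{StoLE} are $-\lambda N_\kappa$ and
\begin{equation}\label{eq:U}
U_{\beta,\lambda}(\bv)\triangleq\max_{\z}\min_{\|\y\|_2=1}\big(-\lambda N_\kappa(\z)+\beta\sqrt n\,\y^T(\bv-\z)\big)
=-\min_{\z}\big(\lambda N_\kappa(\z)+\beta\sqrt n\,\|\bv-\z\|_2\big).
\end{equation}
Here $\lambda$ is the $\beta\beta_z$ of \cite{StoLE}, whose sums over $\y$ and $\z$ stand for these extrema, and the factor $\sqrt n$ is the one in its random dual. The function $U_{\beta,\lambda}$ is $\beta\sqrt n$-Lipschitz.

We always send $n\to\infty$ first, and write $A=o(1)$ if $\lim_{\beta,\lambda,p\to\infty}\limsup_n|A|=0$. The local entropy $S_l(\db)$ and the ground state free energy $f_{sq}(\infty)$ are the limits, in this sense, of $F(-\lambda N_\kappa)$ and $F(U_{\beta,\lambda})$.

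\subsection{Local entropy versus ground state free energy}\label{sec:primal}

Fix $L>0$ and $\epsilon\in(0,1)$. As soon as $\lambda\ge L$ and $\beta\epsilon\sqrt{n/m}\ge L$, we have
\begin{equation}\label{eq:sand}
-\lambda N_\kappa\le U_{\beta,\lambda}\le-LN_{\kappa-\epsilon}.
\end{equation}
For the first inequality take $\z=\bv$. For the second, suppose $j=N_{\kappa-\epsilon}(\bv)-N_\kappa(\z)>0$. Then $\bv$ and $\z$ differ by more than $\epsilon$ in at least $j$ coordinates, so $\beta\sqrt n\|\bv-\z\|_2\ge\beta\epsilon\sqrt{nj}\ge Lj$.

Let $M=\max_{\x}(N_\kappa-N_{\kappa-\epsilon})(G\x)$. Each coordinate of $G\x$ falls in $[\kappa-\epsilon,\kappa)$ with probability at most $\epsilon$, so $\mE\epsilon^{-M}\le2^{n+m}$. Jensen's inequality and (\ref{eq:sand}) give
\[
F(-\lambda N_\kappa)\le F(U_{\beta,\lambda})\le F(-LN_\kappa)+\frac{L(1+m/n)\log2}{\log(1/\epsilon)} .
\]
Let $n\to\infty$, then $\beta,\lambda,p\to\infty$, then $\epsilon\to0$, and finally $L\to\infty$. We find that if $f_{sq}(\infty)$ exists, then so does $S_l(\db)$, and
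\begin{equation}\label{eq:same}
S_l(\db)=f_{sq}(\infty).
\end{equation}

\section{Large deviation sfl duality via one identity}\label{sec:dual}

The interpolation uses nothing specific to the ABP. Until Section \ref{sec:abp}, $\xb$ in (\ref{eq:F}) ranges over any finite set, $\x$ ranges over a nonempty finite set of unit vectors that may depend on $\xb$, and $U$ is any $\beta\sqrt n$-Lipschitz function, which may depend on $(\xb,\x)$. Up to rescaling $\beta$, this includes the bilinear models $U(\bv)=s\log\sum_{\y}e^{\beta\sqrt n(f_{\xb}+\y^T\bv)}$ of \cite[Theorem 1]{StoLE}.

Fix a level of lifting $r\ge1$. The parameter $\theta=(\p_1,\dots,\p_r,\q_1,\dots,\q_r,\bc_2,\dots,\bc_r)$ satisfies
\[
1=\p_0\ge\p_1\ge\dots\ge\p_{r+1}=0,\qquad \q_1\ge\dots\ge\q_{r+1}=0,\qquad \bc_2,\dots,\bc_r>0,
\]
and $\bc_1=1$, $\bc_{r+1}=0$. Our $\q_k$ is the scaled parameter $\q_k^{(s)}$ of \cite{StoLE}. Summation by parts gives
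\begin{equation}\label{eq:Theta}
\Theta(\theta)\triangleq(1-\p_1)\q_1+\sum_{k=2}^r(\p_{k-1}\q_{k-1}-\p_k\q_k)\bc_k=\q_1-\sum_{k=1}^r(\bc_k-\bc_{k+1})\p_k\q_k .
\end{equation}
Take independent standard normal vectors $\bu^{(k)}\in\mR^m$ and $\h^{(k)}\in\mR^n$. For $t\in[0,1]$, let $v_k=(1-t)(\p_{k-1}-\p_k)$, $w_k=(1-t)(\q_{k-1}-\q_k)$, and
\[
\bv=\sqrt t\,G\x+\sum_{k=1}^{r+1}\sqrt{v_k}\,\bu^{(k)},\qquad
H=U(\bv)+\sqrt n\sum_{k=2}^{r+1}\sqrt{w_k}\,\x^T\h^{(k)}.
\]
Group the variables into levels $\omega_j$ with exponents $a_j$:
\[
\begin{array}{c|cccc}
j&0&1&2,\dots,r&r+1\\ \hline
\omega_j&(\x,\bu^{(1)})&\xb&(\bu^{(j)},\h^{(j)})&(G,\bu^{(r+1)},\h^{(r+1)})\\
a_j&1&p&\bc_j&0
\end{array}
\]
For $j\le r$ let $T_jX=a_j^{-1}\log\int e^{a_jX}d\omega_j$, where discrete variables are summed and Gaussian ones are averaged. Let $T_{r+1}$ be the expectation over $\omega_{r+1}$. Set $X_{-1}=H$, $X_j=T_jX_{j-1}$, and
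\[
f\triangleq\frac{X_{r+1}}n,\qquad \Psi(t,\theta)\triangleq f-\frac{1-t}2\,\Theta(\theta).
\]
Then $\Psi(1,\theta)=F(U)$ for every $\theta$, while $-\Psi(0,\theta)$ is the random dual at finite $\beta$. The function $\Psi$ plays the role of $\psi_1$ in \cite{StoRDT}. The Gaussians $u^{(4,k)}$ and $\h^{(1)}$ used there integrate out exactly and are accounted for in the $\Theta$ term.

\step{The identity}
Draw $\omega_{r+1}$ from its Gaussian law, and then draw $\omega_r,\dots,\omega_0$ in turn with densities $e^{a_j(X_{j-1}-X_j)}$. Write $\langle\cdot\rangle$ for the average under this tilted law. Its density $W$ satisfies
\begin{equation}\label{eq:W}
\log W=H-\sum_{j=0}^r(a_j-a_{j+1})X_j .
\end{equation}
Write $\langle\cdot\rangle_j$ for the average over two copies that share $\omega_{j+1},\dots,\omega_{r+1}$ and are conditionally independent given these. A prime marks the second copy. The two overlaps are
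\[
R\triangleq\x^T\x',\qquad Q\triangleq\tfrac1n(\nabla U)^T(\nabla U)',\qquad\mbox{with}\quad |R|\le1,\quad|Q|\le\beta^2 .
\]
We also need the signed averages
\begin{equation}\label{eq:br}
[\,\cdot\,]_1\triangleq(1-p)\langle\cdot\rangle_0+(p-\bc_2)\langle\cdot\rangle_1,\qquad
[\,\cdot\,]_k\triangleq(\bc_k-\bc_{k+1})\langle\cdot\rangle_k\quad(2\le k\le r).
\end{equation}
Note that $[1]_k=\bc_k-\bc_{k+1}$ for all $k\geq1$.

Suppose for now that $U$ is smooth with bounded second derivatives and that $t,v_k,w_k>0$. Since $H$ grows at most linearly in the Gaussians, we may differentiate under all integrals. By the chain rule, $\partial X_j=\langle\partial H\,|\,\omega_{j+1},\dots,\omega_{r+1}\rangle$ for the derivative in any argument of $H$ that has not yet been integrated. If $g$ is a Gaussian coordinate of $\omega_l$, then $X_j$ does not depend on $g$ for $j\ge l$. Gaussian integration by parts and (\ref{eq:W}) therefore give, for $A$ bounded with bounded derivative,
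\begin{equation}\label{eq:ibp}
\langle gA\rangle=\langle\partial_gA+A\,\partial_gH\rangle-\sum_{0\le j<l}(a_j-a_{j+1})\langle A\,(\partial_gH)'\rangle_j .
\end{equation}

\step{The derivatives}
Regard $t,v_k,w_k$ as free variables. Each derivative $\partial f=\langle\partial H\rangle/n$ is a combination of terms $\langle gA\rangle$, with $(g,A)$ equal to $(G_{il},\x_l\partial_iU)$, $(\bu_i^{(k)},\partial_iU)$, and $(\h_l^{(k)},\x_l)$, respectively. Let $D=\langle\Delta U+\|\nabla U\|_2^2\rangle/n$. From (\ref{eq:ibp}) and $\|\x\|_2=1$,
\[
2\partial_tf=D-\sum_{j=1}^r[RQ]_j,\qquad
2\partial_{v_k}f=D-\sum_{j=1}^{k-1}[Q]_j,\qquad
2\partial_{w_k}f=1-\sum_{j=1}^{k-1}[R]_j .
\]
Now return to the variables $(t,\theta)$. As $t+\sum_kv_k=1$, the terms with $D$ cancel. Also $\sum_{k>j}v_k=(1-t)\p_j$ and $\sum_{k>j}w_k=(1-t)\q_j$. Hence, at fixed $\bc$,
\[
2\,df=d\big((1-t)\q_1\big)-\sum_{j=1}^r\Big([RQ]_j\,dt+[Q]_j\,d\big((1-t)\p_j\big)+[R]_j\,d\big((1-t)\q_j\big)\Big).
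\]
Subtracting the differential of $(1-t)\Theta$, in the second form of (\ref{eq:Theta}), yields
\begin{equation}\label{eq:der}
\partial_t\Psi=-\frac12\sum_{k=1}^r[(R-\p_k)(Q-\q_k)]_k,\quad
\partial_{\p_k}\Psi=-\frac{1-t}2[Q-\q_k]_k,\quad
\partial_{\q_k}\Psi=-\frac{1-t}2[R-\p_k]_k .
\end{equation}
The chain rule also gives $\partial_{\bc_k}f=\langle X_{k-1}-X_k\rangle/(n\bc_k)$. All these expressions stay continuous when some variances vanish, so $\Psi$ is $C^1$ on its whole domain.

A general Lipschitz $U$ is handled by mollification. The mollified functions converge uniformly, and their gradients converge boundedly and almost everywhere. Before tilting, $\bv$ is standard normal for every $\x,t,\theta$, and $W$ is bounded in $L^2$ locally uniformly in $(t,\theta)$. The expressions above involve no second derivatives, so they converge locally uniformly. Thus $\Psi$ is again $C^1$ and (\ref{eq:der}) holds.

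\step{The frame}
Fix all parameters except $n$. Consider absolutely continuous paths $\theta(t)$, $t\in[0,1]$, which may depend on $n$. We call them a \emph{frame} if they are bounded uniformly in $n$ and the following hold as $n\to\infty$.
\begin{itemize}
\item[(F1)] \emph{Stationarity.} $\int_0^1\|\nabla_\theta\Psi(t,\theta(t))\|\,(1+\|\dot\theta(t)\|)\,dt\to0$. Exact solutions of $\nabla_\theta\Psi=0$ qualify.
\item[(F2)] \emph{Concentration.} For almost every $t$ and each $k$, at least one of $R,Q$ concentrates under $[\,\cdot\,]_k$. That is, its difference from a deterministic number (depending on $n,t,k$) tends to zero in probability under each law that has nonzero weight in $[\,\cdot\,]_k$.
\end{itemize}

\begin{theorem}\label{thm:dual}
For every absolutely continuous path,
\begin{equation}\label{eq:sum}
F(U)=\Psi(0,\theta(0))+\cE,\qquad
\cE\triangleq\int_0^1\Big(\nabla_\theta\Psi\cdot\dot\theta-\frac12\sum_{k=1}^r[(R-\p_k)(Q-\q_k)]_k\Big)dt .
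\end{equation}
Along a frame, $\cE\to0$ as $n\to\infty$ (strong sfl random duality).
\end{theorem}
\begin{proof}
Integrating $\frac d{dt}\Psi(t,\theta(t))$ and using (\ref{eq:der}) gives (\ref{eq:sum}). By (F1), the first part of $\cE$ tends to zero. By (F1) and (\ref{eq:der}), the uniformly bounded functions $[Q-\q_k]_k$ and $[R-\p_k]_k$ tend to zero in $L^1(dt)$. If $R$ concentrates at $\rho\in[-1,1]$, write
\[
[(R-\p_k)(Q-\q_k)]_k=(\rho-\p_k)[Q-\q_k]_k+[(R-\rho)(Q-\q_k)]_k .
\]
The last term is bounded and tends to zero. The case where $Q$ concentrates is symmetric. Bounded convergence finishes the proof.
\end{proof}

\subsection{Specialization to ABP}\label{sec:abp}

It remains to evaluate $\Psi(0,\theta)$ for (\ref{eq:F}) with $U=U_{\beta,\lambda}$. Put
\[
\varphi\triangleq T_{r+1}\cdots T_2,\qquad
\h\triangleq\sum_{k=2}^{r+1}\sqrt{\q_{k-1}-\q_k}\,\h^{(k)},\qquad
\bu\triangleq\sum_{k=1}^{r+1}\sqrt{\p_{k-1}-\p_k}\,\bu^{(k)} ,
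\]
and let $\mE_1,\mP_1$ refer to $\bu^{(1)}$ alone. The functional $\varphi$ is monotone, commutes with adding constants, and is additive over functions of disjoint sets of Gaussian coordinates. Jensen's inequality, applied one level at a time, gives
\begin{equation}\label{eq:jensen}
\varphi(Y)\ge\varphi(X)+\tilde\mE(Y-X),
\end{equation}
where $\tilde\mE$ is the average over $\omega_2,\dots,\omega_{r+1}$ under the tilted law built from $X_1=X$. For a possible overlap $\rho$, set
\[
Z_\rho(\xb)\triangleq\sum_{\x\in\mB^n,\ \xb^T\x=\rho}e^{\sqrt n\,\h^T\x},\qquad B_\rho\triangleq\max_{\xb\in\mB^n}\log Z_\rho(\xb).
\]
At $t=0$ the two terms of $H$ decouple, so
\begin{equation}\label{eq:split}
\Psi(0,\theta)=-\frac12\Theta(\theta)+\frac1n\varphi(B_{\delta_n})+\frac1n\varphi\big(\log\mE_1e^{U_{\beta,\lambda}(\bu)}\big)+O(1/p).
\end{equation}

\step{The binary part}
We claim that, uniformly in $\theta$,
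\begin{equation}\label{eq:bin}
\frac1n\varphi(B_{\delta_n})=\min_{\nu\ge0}\Big(\varphi\big(\log2\cosh(|\h_1|+\nu)\big)-\nu\db\Big)+O\Big(\frac{\log n}{\sqrt n}\Big).
\end{equation}
Let $X=\sum_i\log2\cosh(|\h_i|+\nu)$. Because $X$ is a sum over coordinates, the $\h_i$ are i.i.d.\ under its tilted law. The function minimized in (\ref{eq:bin}) has derivative $\mu-\db$, where $\mu=\tilde\mE\tanh(|\h_1|+\nu)\ge\tanh\nu$. It therefore has a minimizer $\nu\in[0,\tanh^{-1}\db]$, which we now fix. Either $\nu>0$ and $\mu=\db$, or $\nu=0$ and $\mu\ge\db$.

For every $\xb$ we have $e^{n\nu\delta_n}Z_{\delta_n}(\xb)\le\sum_{\x}e^{\sqrt n\h^T\x+n\nu\xb^T\x}\le e^X$. Hence $B_{\delta_n}\le X-n\nu\delta_n$, which gives the upper bound.

For the lower bound, let $\rho$ and $\rho'=\rho\pm2/n$ be possible overlaps. Any $\x$ that has overlap $\rho$ with $\xb$ has overlap $\rho'$ with one of the $n$ neighbors of $\xb$. Thus $B_\rho\le B_{\rho'}+\log n$, and by iteration
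\begin{equation}\label{eq:move}
B_{\delta_n}\ge B_\rho-\tfrac12|\rho-\delta_n|\,n\log n .
\end{equation}
Choose deterministic signs $\varepsilon_i$, all positive if $\nu>0$, with $|\frac\mu n\sum_i\varepsilon_i-\db|\le\frac1n$. Let $\xb_i=\varepsilon_i\,\mathrm{sign}(\h_i)/\sqrt n$, where $\mathrm{sign}(0)=1$. Given $\h$, the weights $e^{\sqrt n\h^T\x+n\nu\xb^T\x-X}$ sum to one. Draw $\x$ from them, include this draw in $\tilde\mE$, and set $\rho=\xb^T\x$. The signs $n\xb_i\x_i$ are independent with means $\varepsilon_i\mu$, so
\[
\nu\,\tilde\mE\rho=\nu\db,\qquad\tilde\mE|\rho-\delta_n|\le3/\sqrt n .
\]
The conditional law of $\rho$ given $\h$ is $\pi(\rho)=e^{n\nu\rho-X}Z_\rho(\xb)$. Therefore $B_\rho\ge X-n\nu\rho+\log\pi(\rho)$. Insert this in (\ref{eq:move}) and average. As the entropy of $\pi$ is at most $\log(n+1)$,
\[
\tilde\mE(B_{\delta_n}-X)\ge-n\nu\db-\log(n+1)-\tfrac32\sqrt n\log n .
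\]
Together with (\ref{eq:jensen}), this proves (\ref{eq:bin}). The minimum in (\ref{eq:bin}) is continuous in $\theta$, since $\nu$ can be restricted to a fixed compact interval.

\step{The constraints part}
Set
\[
V(\theta)\triangleq\varphi\big(\log\mP_1(\bu_1\ge\kappa)\big),\qquad
V_{L,\epsilon}(\theta)\triangleq\varphi\big(\log\mE_1e^{-L{\bf 1}\{\bu_1<\kappa-\epsilon\}}\big).
\]
Both bounds in (\ref{eq:sand}) are sums over coordinates. So the third term of (\ref{eq:split}) lies between $\frac mnV(\theta)$ and $\frac mnV_{L,\epsilon}(\theta)$.

Let $(L,\epsilon,\theta)\to(\infty,0,\hat\theta)$, where $\hat\p_r<1$. We check that $V(\theta)$ and $V_{L,\epsilon}(\theta)$ both tend to $V(\hat\theta)$. Their innermost weights lie in $[0,1]$ and converge almost surely, because $\bu_1$ has no atom. After exponentiation, the integrations over $\bu^{(1)},\dots,\bu^{(r)}$ are power means of orders $\bc_1,\dots,\bc_r$, to which bounded convergence applies. Power means increase with their order, so the integrand of the last expectation lies between $0$ and
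\[
(\min_{k\le r}\bc_k)^{-1}\log\mP\big(\bu_1\ge\kappa\,|\,\bu_1^{(r+1)}\big)\ge-C\big(1+(\bu_1^{(r+1)})^2\big).
\]
Dominated convergence thus applies to it. We conclude that, for $\theta=\hat\theta+o(1)$,
\begin{equation}\label{eq:sph}
\frac1n\varphi\big(\log\mE_1e^{U_{\beta,\lambda}(\bu)}\big)=\alpha V(\hat\theta)+o(1).
\end{equation}

\step{The random dual}
Equations (\ref{eq:split}), (\ref{eq:bin}), and (\ref{eq:sph}) lead to
\begin{equation}\label{eq:psi}
\bar\psi(\theta,\nu)\triangleq\frac12\Theta(\theta)+\nu\db-\varphi\big(\log2\cosh(|\h_1|+|\nu|)\big)-\alpha V(\theta).
\end{equation}
For $r=2$ this is the function evaluated numerically in \cite{StoLE}. By (\ref{eq:jensen}) $\varphi$ is convex, so $\bar\psi$ is concave in $\nu$ and every stationary $\nu$ is a maximizer. Our restrictions exclude no stationary point: $V=-\infty$ if $\p_r=1$, and no $\nu$ is stationary if $\db=1$.

In \cite{StoLE} the theorem is stated before the limit in $\beta$ is carried out. With $\q_0=\beta^2$, and with the factors of $\beta$ displayed as in that paper's evaluations,\footnote{We also follow those evaluations in fixing $\p_0,\q_0$ and leaving $\p_1,\q_1$ free, whereas the statement in \cite{StoLE} lists the latter as fixed. Our $\nu$ includes a factor $\beta$.} its function is
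\begin{align*}
\bar\psi_{rd}(\theta,\nu,\gamma_{sq})={}&\frac12\sum_{k=1}^{r+1}(\p_{k-1}\q_{k-1}-\p_k\q_k)\bc_k+\nu\db
-\varphi\Big(\max_\pm\log\mE_ge^{|\sqrt{\q_0-\q_1}\,g+\h_1\pm\nu|}\Big)\\
&+\gamma_{sq}+\alpha\Gamma\Big(\frac\beta{4\gamma_{sq}}\Big),\qquad\qquad
\Gamma(b)\triangleq-\varphi\big(\log\mE_1e^{-b\max(\kappa+\bu_1,0)^2}\big).
\end{align*}
Here $g$ is standard normal, and $\hat\gamma_{sq}\geq0$ is chosen to minimize $\bar\psi_{rd}$.

The first term equals $\frac12(\beta^2-\q_1+\Theta)$. Since $0\le2\cosh a-e^{|a|}\le1$, the maximum over signs equals $\frac12(\beta^2-\q_1)+\log2\cosh(|\h_1|+|\nu|)$, up to an error that vanishes as $\beta\to\infty$, uniformly in $\h_1$ and $\nu$. At $\hat\theta$, the convergence argument above and the symmetry $\bu\to-\bu$ give $0\le\Gamma(b)\uparrow\Gamma(\infty)=-V(\hat\theta)$. Comparison with $\gamma_{sq}=0$ gives $\hat\gamma_{sq}+\alpha\Gamma(\beta/(4\hat\gamma_{sq}))\le\alpha\Gamma(\infty)$. So $\hat\gamma_{sq}$ is bounded, $\beta/\hat\gamma_{sq}\to\infty$, and the same inequality forces $\hat\gamma_{sq}\to0$. Hence
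\begin{equation}\label{eq:match}
\lim_{\beta\to\infty}\bar\psi_{rd}(\hat\theta,\nu,\hat\gamma_{sq})=\bar\psi(\hat\theta,\nu).
\end{equation}
We have now obtained \cite[Theorem 2]{StoLE}, together with its error term.

\begin{theorem}\label{thm:main}
Let $\alpha>0$, $\kappa\in\mR$, $\db\in[0,1)$, and $r\ge1$. Let $(\hat\theta,\hat\nu)$ be a stationary point of $\bar\psi$ or, more generally, let $\hat\p_r<1$ and let $\hat\nu$ maximize $\bar\psi(\hat\theta,\cdot)$. For each $n,\beta,\lambda,p$, take an absolutely continuous path with $\theta(0)=\hat\theta+o(1)$. Then
\begin{equation}\label{eq:main0}
F(U_{\beta,\lambda})=-\bar\psi(\hat\theta,\hat\nu)+\cE+o(1).
\end{equation}
If the paths form a frame for all large $\beta,\lambda,p$, then the limits below exist and
\begin{equation}\label{eq:main}
S_l(\db)=f_{sq}(\infty)=-\bar\psi(\hat\theta,\hat\nu)=-\lim_{\beta\to\infty}\bar\psi_{rd}(\hat\theta,\hat\nu,\hat\gamma_{sq}).
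\end{equation}
For arbitrary paths as above, (\ref{eq:main}) holds if and only if $\cE=o(1)$.
\end{theorem}
\begin{proof}
Since $\db\ge0$, the maximum of $\bar\psi(\hat\theta,\cdot)$ is attained on $\nu\ge0$. So (\ref{eq:split}), (\ref{eq:bin}), and (\ref{eq:sph}) give $\Psi(0,\theta(0))=-\bar\psi(\hat\theta,\hat\nu)+o(1)$, and (\ref{eq:sum}) gives (\ref{eq:main0}). The middle equality in (\ref{eq:main}) is therefore equivalent to $\cE=o(1)$, which holds along a frame by Theorem \ref{thm:dual}. The other two equalities are (\ref{eq:same}) and (\ref{eq:match}).
\end{proof}

\subsection{A closer look at the frame}

The proof is complete. The following comments concern only its hypothesis.

\subsubsection{$\nu$ -- inserting the multiplier first}

One can also read \cite{StoLE} as assuming the frame for the model in which $\x$ ranges over all of $\mB^n$ and $n\nu(\xb^T\x-\db)$ is added to $U_{\beta,\lambda}$. The conclusion is the same. Suppose this model has a frame for each $\nu$ near $\hat\nu$, with limiting starting point $\hat\theta(\nu)$ differentiable at $\hat\nu$, and that $(\hat\theta(\hat\nu),\hat\nu)$ is stationary. The binary part now factorizes directly. By Theorem \ref{thm:dual} and (\ref{eq:sph}), the free energy tends to $-\bar\psi(\hat\theta(\nu),\nu)$, whose derivative at $\hat\nu$ is zero.

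Let $F_\rho$ denote $F(U_{\beta,\lambda})$ at overlap $\rho$. There are $n+1$ overlaps, and each $F_\rho$ is the mean of a $\beta/\sqrt n$-Lipschitz function of $G$. By Gaussian concentration, the same free energy equals $\max_\rho(F_\rho+\nu(\rho-\db))+o(1)$. If $\rho$ is a maximizer at $\hat\nu$, then $\rho-\db$ is a subgradient of this convex function of $\nu$, and so $\rho=\db+o(1)$. Flipping $j=n|\rho-\delta_n|/2$ coordinates of $\xb$ at once in the argument for (\ref{eq:move}) gives $|F_\rho-F_{\delta_n}|\le\frac1n\log\binom nj+\frac{\log2}p=o(1)$. Thus (\ref{eq:main}) follows again.

\subsubsection{Stationarity -- why it is not enough}

\textbf{\emph{(i)}} \emph{The scalar equations alone do not imply (\ref{eq:main}).} Take $r=1$, $\kappa=0$, and $\nu=1$. Let $\Phi$ be the normal distribution function and $a=\sqrt{\p_1/(1-\p_1)}$. Stationarity of (\ref{eq:psi}) reads
\[
\db=\mE\tanh(\sqrt{\q_1}|g|+1),\quad
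1-\p_1=\frac{\mE\big(|g|\tanh(\sqrt{\q_1}|g|+1)\big)}{\sqrt{\q_1}},\quad
\alpha=\frac{a\,\q_1(1-\p_1)^2}{-\mE\big(g\,\Phi'(ag)/\Phi(ag)\big)} .
\]
For large $\q_1$, use these equations to define $\db,\p_1,\alpha$. As $\q_1\to\infty$, we have $\q_1(1-\p_1)^2\to2/\pi$, and the last denominator is asymptotic to $a/2$. So $\alpha\to4/\pi$, the value familiar from \cite{GD88}, and there are stationary points of finite value with $\alpha>1$. For $\alpha>1$, however, there are $L,\eta>0$ such that $\mE\sum_\x e^{-LN_0(G\x)}=2^{n-m}(1+e^{-L})^m\le e^{-\eta n}$ for large $n$. Hence $\mE\min_\x N_0(G\x)\ge\eta n/L$ and $S_l(\db)=-\infty$.

\textbf{\emph{(ii)}} \emph{Condition (F1) alone does not imply the duality in Theorem \ref{thm:dual}.} Take a single $\xb$, let $\x\in\mB^n$, and let $U(\bv)=\log2\cosh(\beta\sqrt n\,\bv_1)$. This is a bilinear model with two values of $\y$. On a constant path with $\p_k=\q_k=0$ for $k\ge1$, the symmetry $(\x,\bu^{(1)})\to-(\x,\bu^{(1)})$ gives $[R]_k=[Q]_k=0$, and $\Psi$ does not depend on $\bc$. The path is therefore exactly stationary. Yet $\Psi(0,\theta)\ge\beta^2/2$, while $\limsup_nF(U)\le\log2+\beta$, and these are incompatible for $\beta\ge3$.

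\textbf{\emph{(iii)}} \emph{The common value required by (F2) at $k=1$ matters.} Suppose that $(R,Q)$ equals $(R_0,Q_0)$ under $\langle\cdot\rangle_0$ and $(R_1,Q_1)$ under $\langle\cdot\rangle_1$, with $t<1$ and $\bc_2\ne1$. Solving the stationarity equations in (\ref{eq:der}) for $\p_1,\q_1$ leaves
\[
[(R-\p_1)(Q-\q_1)]_1=\frac{(1-p)(p-\bc_2)}{1-\bc_2}\,(R_0-R_1)(Q_0-Q_1).
\]
Even differences of order $1/p$ thus contribute to $\cE$. We expect, but do not prove, that they correspond to the parameters $\delta q,\delta\hat q$ of \cite{Bald16}. According to \cite{StoLE}, the two formulas agree when those parameters are negligible.

\section{Conclusion}

The fully lifted LE formula follows from the identity (\ref{eq:ibp}), the bounds (\ref{eq:sand}), and the freedom (\ref{eq:move}) to move the reference vertex. The frame is used once, to discard $\cE$. Theorem \ref{thm:dual} holds for any Lipschitz $U$, so it applies equally to symmetric perceptrons and to general bilinear models.

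Whether $\cE$ vanishes for the ABP at a given finite level remains open. In particular, the breakdown for $\alpha\in(0.77,0.78)$ computed in \cite{StoLE} at $r=2$ remains conditional on it.

\end{document}
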